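# Implicit Hypergraph Neural Networks under the Perron–Frobenius Condition Are Shallow: Circuit and Space Bounds at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit hypergraph neural network (IHGNN) outputs the limit of infinitely many message-passing layers. Li, Tang and Jiang, who introduced the model, asked for its computational limits in terms of circuit complexity. We study this question under their Perron–Frobenius condition, for polynomially bounded data and inverse-polynomial accuracy. The activation may be any 1-Lipschitz function computable in linear space, monotone or not.

Suppose that $S$ bounds the size, the numerical data and the inverse accuracy, and that the weights have a certified contraction rate $1-1/h$. We show that the equilibrium is computed by an explicit Boolean circuit of polynomial size and depth $O(\log S\cdot\log^2h)$. Unrolling the network gives depth $O(h\log^2S)$.

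It follows that every fixed IHGNN can be evaluated on all hypergraphs in deterministic logarithmic space. Evaluation stays in $\mathsf{NC}^3$ even when the width is polynomial and the contraction gap is inverse polynomial. Conversely, one ReLU model of width three simulates formulas of logarithmic depth. On uniform families of hypergraphs, fixed IHGNNs with inverse-polynomial margin therefore compute exactly logspace-uniform $\mathsf{NC}^1$.

## 1 Introduction

Hypergraph neural networks learn from relations that involve groups of entities. Each layer averages features from nodes to hyperedges and back (Feng et al., 2019). Implicit networks replace a stack of layers by a fixed-point equation (Bai et al., 2019; Gu et al., 2020; El Ghaoui et al., 2021). The IHGNN of Li et al. (2025) combines the two ideas. Its equilibrium exists on every admissible hypergraph once the weight matrix satisfies $\lambda_{\max}(|\mathbf W|)<1$.

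The case for an equilibrium is that it offers unlimited depth without loss of stability. How much computation that depth performs is a separate matter, and Li et al. (2025) list it as an open direction. Two questions stand out. Can a fixed model solve a global problem such as directed reachability, if we may rewire the input to remove every bottleneck? Can a model carry out a long sequential computation if its contraction rate approaches one?

Unrolling answers neither question. A fixed model needs logarithmically many iterations, each a sum of unbounded fan-in, and general circuits of that shape can solve reachability. A model with rate $1-1/h$ can need more than $h$ iterations, and general contractions with that rate can simulate $h$ sequential steps.

We show that at inverse-polynomial accuracy the first answer is no unless $\mathsf L=\mathsf{NL}$, and the second is no unless $\mathsf{NC}=\mathsf P$. Both follow from one depth bound. Our upper bounds assume polynomially bounded data, a contraction gap that is at least inverse polynomial, and a 1-Lipschitz activation computable in linear space. The contributions are as follows.

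- **A depth bound for equilibria.** An IHGNN of size $S$ with certified rate $1-1/h$ is computed to accuracy $1/S$ by an explicit circuit of fan-in two and depth $O(\log S\cdot\log^2h)$ (Theorem 4.3). The dependence on $h$ is exponentially better than that of unrolling.
- **Logarithmic space for fixed models.** Every fixed model can be evaluated in deterministic logarithmic space. The hypergraph is part of the input, and its degrees and hyperedge sizes are unrestricted (Corollary 4.4).
- **Parallel evaluation near the edge of stability.** Evaluation is in $\mathsf{NC}^3$ for polynomial width and inverse-polynomial gap. The weights may have both signs and the activation need not be monotone (Corollary 4.5).
- **Matching expressivity.** On uniform families of hypergraphs, fixed models with inverse-polynomial margin compute exactly logspace-uniform $\mathsf{NC}^1$. At exponentially small error, evaluation becomes $\mathsf P$-hard (Corollary 4.13).

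**Roadmap.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results and the two tools behind them. Section 5 lists open questions. The proofs are in Appendices A to E.

## 2 Related Work

### 2.1 Implicit Models and the Complexity of Graph Networks

The Perron–Frobenius condition for implicit models is due to El Ghaoui et al. (2021) and Gu et al. (2020). Li et al. (2025) observed that the normalized hypergraph operator makes the condition independent of the hypergraph. Our logarithmic-space bound rests on the same normalization. Liu et al. (2022) relate the contraction rate to the distance over which nodes influence each other, and Baker et al. (2023) relax the condition to extend that distance. Limits based on distance can be avoided by rewiring, whereas ours cannot.

Grohe (2024) places graph neural networks of bounded depth in $\mathsf{TC}^0$, and Jiang et al. (2026) give an expressivity hierarchy for hypergraph networks. Recurrent networks without a stability constraint are much stronger. They emulate general message-passing algorithms (Rosenbluth and Grohe, 2025) and recurrent arithmetic circuits (Barlag et al., 2026). Padded transformers with logarithmically many loops reach $\mathsf{TC}^1$, which contains $\mathsf{NL}$ (Merrill and Sabharwal, 2025).

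### 2.2 Small-Space Algorithms and Numerical Methods

Replacing an exact average by a step on an expander is the idea behind Reingold (2008) and Rozenman and Vadhan (2005). Ahmadinejad et al. (2020) and Cheng and Wu (2025) obtain high accuracy in small space for random walks, which is the linear case of our problem. To handle nonlinear layers we combine expanders with the dynamic average consensus update of Zhu and Martínez (2010). The result can be viewed as a deterministic counterpart of multilevel fixed-point estimators (Beck et al., 2023).

This leaves a formula whose wires carry logarithmically many bits. The general algorithm of Cook and Mertz (2024) would evaluate it in space $O(\log S\log\log S)$. We remove the extra factor using the Lipschitz property and the signed digits of on-line arithmetic (Trivedi and Ercegovac, 1977).

Smoothing a nonlinearity by convolution and following the solution with Newton's method is a classical approach to complementarity problems (Chen and Mangasarian, 1996; Burke and Xu, 1998). Derivatives that are stable on boxes appear in Bach (2010) and Cohen et al. (2017). We analyze this approach for nonsymmetric, nonmonotone systems and bound the number of steps independently of the dimension.

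## 3 Preliminaries

### 3.1 Notation

For a matrix $\mathbf A$, we write $|\mathbf A|$ for its entrywise absolute value, $\|\mathbf A\|$ for its spectral norm and $\|\mathbf A\|_\infty$ for its largest absolute row sum. The spectral radius of $|\mathbf A|$ is $\lambda_{\max}(|\mathbf A|)$. Inequalities between vectors or matrices are entrywise. *Nonexpansive* means 1-Lipschitz.

Boolean circuits have fan-in two. The class $\mathsf{NC}^k$ consists of problems solved by logspace-uniform circuits of polynomial size and depth $O(\log^k)$. We have $\mathsf{NC}^1\subseteq\mathsf L\subseteq\mathsf{NL}\subseteq\mathsf{NC}^2\subseteq\mathsf{NC}\subseteq\mathsf P$.

The size parameter $S$ is given in unary. A rational is *short* if its numerator and denominator are at most $S$ in absolute value. A family of reals is *available* if, for each constant $c$, its members can be approximated within $S^{-c}$ in space $O(\log S)$. A family of functions is available if its values at $O(\log S)$-bit rational points are.

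### 3.2 Hypergraph

A hypergraph with $n$ nodes and $m$ nonempty hyperedges has incidence matrix $\mathbf H$. The diagonal matrices $\mathbf E$, $\mathbf B$ and $\mathbf D$ hold the hyperedge weights, the hyperedge sizes and the weighted node degrees. The hypergraph is *admissible* if its weights are nonnegative and its degrees are positive. Put

$$\mathbf M=\mathbf D^{-1/2}\mathbf H\mathbf E\mathbf B^{-1}\mathbf H^\top\mathbf D^{-1/2},\qquad \mathbf P=\mathbf D^{-1/2}\mathbf M\mathbf D^{1/2}.$$

The matrix $\mathbf P$ is row-stochastic and satisfies $\sum_v D_{vv}P_{vu}=D_{uu}$. Since $\mathbf M$ is symmetric and similar to $\mathbf P$, we have $\|\mathbf M\|\le1$.

### 3.3 Implicit Hypergraph Neural Networks

Let $\mathbf W\in\mathbb R^{d\times d}$ be a weight matrix, $\phi$ an entrywise activation and $\widetilde{\mathbf X}\in\mathbb R^{n\times d}$ a feature matrix. The equilibrium $\mathbf Z^*$ is the solution of

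$$\mathbf Z=\phi(\mathbf M\mathbf Z\mathbf W+\widetilde{\mathbf X}).\tag{1}$$

The full model also has an affine input map and a linear readout. With short coefficients these do not affect our bounds, so we omit them. For $n=1$, equation (1) is a general implicit layer of width $d$.

## 4 Computational Limits of IHGNN

We first define the evaluation problem and state the depth bound with its consequences. We then give the two theorems that prove it, followed by the converse.

### 4.1 The Evaluation Problem

**Assumption 4.1.** The activation $\phi$ is fixed and nonexpansive. Given a $k$-bit rational $t$, the value $\phi(t)$ can be computed within $2^{-k}$ in space $O(k)$.

ReLU, tanh, sigmoid, softplus, sine and the absolute value all qualify. The assumption holds throughout, and implied constants may depend on $\phi$.

**Definition 4.2 (Instance).** Let $2\le h\le S$ be integers and let $\kappa=1-1/h$. An *instance of size $S$ and horizon $h$* consists of an admissible hypergraph, a matrix $\mathbf W$, and positive vectors $\mathbf a,\mathbf b$ with

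$$|\mathbf W|\mathbf a\le\kappa\mathbf a,\qquad|\mathbf W|^\top\mathbf b\le\kappa\mathbf b.\tag{2}$$

We require that $n,m,d\le S$, and that the hyperedge weights and the entries of $\mathbf W,\mathbf a,\mathbf b$ are short.

The vectors in (2) certify the Perron–Frobenius condition and do not depend on the hypergraph. If $\mathbf W$ is rational and $\lambda_{\max}(|\mathbf W|)<\kappa$, one can take $\mathbf a=(\kappa\mathbf I-|\mathbf W|)^{-1}\mathbf 1$ and $\mathbf b=(\kappa\mathbf I-|\mathbf W|^\top)^{-1}\mathbf 1$.

### 4.2 Depth and Space Analysis

**Theorem 4.3 (Shallow circuits for IHGNN).** For every instance of size $S$ and horizon $h$ there is a Boolean circuit of size $S^{O(1)}$ and depth

$$O(\log S\cdot\log^2h)$$

with the following property. For every $\widetilde{\mathbf X}\in[-S,S]^{n\times d}$, it reads the sign and $O(\log S)$ fixed-point binary digits of each entry, and outputs every entry of $\mathbf Z^*$ within $1/S$. The circuit can be constructed from the instance in deterministic space $O(\log S\cdot\log h)$, and also in $\mathsf{NC}^2$.

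**Corollary 4.4 (Fixed models).** Fix a rational $\mathbf W$ with $\lambda_{\max}(|\mathbf W|)<1$ or $\|\mathbf W\|<1$. Given an admissible hypergraph with $n,m\le S$, short weights and short features, one can compute $\mathbf Z^*$ within $1/S$ in deterministic space $O(\log S)$.

**Corollary 4.5 (Models near the edge of stability).** Suppose that $\mathbf W$ is also part of the input, with $d\le S$, short entries and $\|\mathbf W\|_\infty\le1-1/S$. Then computing $\mathbf Z^*$ within $1/S$ is in $\mathsf{NC}^3$.

A bound on $\|\mathbf W\|_\infty$ is the constraint that Li et al. (2025) enforce during training. The three statements are proved in Appendix D.

*Remark 4.6 (Problems that an IHGNN cannot solve).* Let a logarithmic-space encoder turn each input into a hypergraph and features, with $S$ polynomial in the input length. It may rewire, add virtual nodes or add positional encodings. Suppose the answer is obtained by thresholding one output with inverse-polynomial margin.

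For a fixed model as in Corollary 4.4, the problem is in $\mathsf L$. It is therefore not directed reachability unless $\mathsf L=\mathsf{NL}$. If the encoder also chooses $\mathbf W$ as in Corollary 4.5, the problem is in $\mathsf{NC}^3$. It is therefore not Horn satisfiability, or any other $\mathsf P$-complete problem, unless $\mathsf{NC}=\mathsf P$.

*Remark 4.7 (Comparison with prior work).* Fixed-point iteration uses $O(h\log S)$ rounds, each of Boolean depth $O(\log S)$. It gives space $O(\log^2S)$ in the setting of Corollary 4.4 and polynomial time in the setting of Corollary 4.5. The random-walk algorithms cited in Section 2.2 apply only to linear systems.

*Remark 4.8 (Contraction alone is not enough).* Units of the form $x_i=\kappa\max(x_j,x_k)$ and $x_i=\kappa\min(x_j,x_k)$ also define a contraction of rate $\kappa$. They evaluate monotone circuits of depth $h$ with constant margin, which is $\mathsf P$-hard for polynomial $h$. Theorem 4.3 relies on the activation being entrywise.

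### 4.3 Analysis of Normalized Aggregation

The first tool shows that, amortized over many layers, a normalized aggregation costs constant Boolean depth whatever its fan-in.

**Definition 4.9 (Averaging program).** An *averaging program* has layers of real variables $\mathbf u^0,\dots,\mathbf u^T$, and each variable $i$ has a weight $\mu_i>0$. The input $\mathbf u^0$ has entries in $[-K,K]$. For $t\ge1$,

$$u^t_i=f_i\big((\mathbf F_t\mathbf u^{t-1})_i,\,(\mathbf F'_t\mathbf u^{t-1})_i\big),$$

where $f_i:\mathbb R^2\to[-K,K]$ is $C$-Lipschitz in the maximum norm and $C\ge1$. Each matrix $\mathbf F\in\{\mathbf F_t,\mathbf F_t'\}$ satisfies

$$\sum_j|F_{ij}|\le C\ \text{ for all } i,\qquad\sum_i\mu_i|F_{ij}|\le C\mu_j\ \text{ for all } j.\tag{3}$$

The program is *small* if $C=O(1)$, if the number of variables, $K$ and all $\mu_i^{\pm1}$ are at most $S^{O(1)}$, and if its weights, matrices and functions are available.

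**Theorem 4.10 (Averaging costs constant depth).** Let $c$ be a constant. A small averaging program with $O(\log S)$ layers is computed within $S^{-c}$, on all inputs, by a Boolean circuit of size $S^{O(1)}$ and depth $O(\log S)$. The circuit can be constructed in space $O(\log S)$.

The proof is in Appendix B. For hypergraph aggregation, the node degrees serve as the weights in (3).

### 4.4 Convergence Analysis

The second tool replaces the long fixed-point iteration by a few linear solves. Consider the system

$$\mathbf x=\psi(\mathbf A\mathbf x+\boldsymbol\beta),\qquad\|\mathbf A\|_\infty\le\kappa=1-1/h,\quad h\ge2,\tag{4}$$

where each coordinate function $\psi_i:\mathbb R\to[-R,R]$ is nonexpansive. Let $\mathbf x^*$ be its unique solution.

Let $\xi$ be a random variable with density $\frac12e^{-|t|}$, and put $\psi_i^\sigma(y)=\mathbb E\,\psi_i(y+\sigma\xi)$. With $k=\lceil\log_2 (4h)\rceil$, define the truncated Newton map

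$$\mathcal N_\sigma(\mathbf x)=\mathbf x+\sum_{t=0}^{2^k-1}(\mathbf J\mathbf A)^t\big(\psi^\sigma(\mathbf y)-\mathbf x\big),\qquad \mathbf y=\mathbf A\mathbf x+\boldsymbol\beta,\quad\mathbf J=\operatorname{Diag}\big((\psi_i^\sigma)'(y_i)\big).$$

**Theorem 4.11 (Few Newton steps suffice).** Let $\Lambda=3\ln h+2$, $\sigma_0=4R$ and $\mathbf x_0=\mathbf 0$. Suppose that for every $t$,

$$\Big(1-\frac1{16\Lambda}\Big)\sigma_t\le\sigma_{t+1}\le\sigma_t,\qquad\|\mathbf x_{t+1}-\mathcal N_{\sigma_t}(\mathbf x_t)\|_\infty\le\frac{\sigma_{t+1}}{12}.$$

Then $\|\mathbf x_t-\mathbf x^*\|_\infty\le(\Lambda+1)\sigma_t$ for every $t$. In particular, accuracy $\varepsilon\le R$ can be reached in $O(\log h\cdot\log(Rh/\varepsilon))$ steps.

The proof is in Appendix C. It rests on the fact that a nonexpansive function with slope close to $\pm1$ is close to affine. A unit therefore contributes linearization error only in proportion to the error it damps.

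In Appendix D we write each Newton step as $O(\log h)$ averaging layers. Theorem 4.3 then follows from Theorems 4.10 and 4.11.

### 4.5 Expressivity Analysis

Index three channels by $\mathbb Z_3$. Let $\mathbf W_0$ have entries $(\mathbf W_0)_{c-1,c}=-1/2$ and zeros elsewhere.

**Theorem 4.12 (Circuit simulation).** Consider a layered circuit of two-input NOR gates with fan-out at most two. In logarithmic space one can build an admissible hypergraph on its inputs and gates, together with features that each depend on at most one input bit. For every node $v$ in layer $t$, the ReLU model with weights $\mathbf W_0$ satisfies

$$Z^*_{v,\,t\bmod3}=16^{-t}\operatorname{val}(v),$$

where $\operatorname{val}(v)$ is the Boolean value of $v$.

We say that a fixed IHGNN *uniformly computes* a family of Boolean functions if the following conditions hold.

- Its matrix $\mathbf W$ is rational and $\lambda_{\max}(|\mathbf W|)<1$.
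- From the input length in unary, a logarithmic-space algorithm produces an admissible hypergraph, an output coordinate and a threshold. It also specifies each feature as an affine function of one input bit. All these numbers are short for some polynomial $S$.
- Comparing the output coordinate with the threshold gives the value of the function, with margin at least $1/S$.

**Corollary 4.13 (Exact expressivity).** Fixed IHGNNs uniformly compute exactly the families in logspace-uniform $\mathsf{NC}^1$. Moreover, evaluating the ReLU model with weights $\mathbf W_0$ is $\mathsf P$-hard when features and outputs have polynomially many bits.

The proofs are in Appendix E. For comparison, a constant number of explicit layers needs only iterated addition and table lookups on $O(\log S)$-bit numbers, so it lies in logspace-uniform $\mathsf{TC}^0$. The equilibrium thus adds power unless that class equals $\mathsf{NC}^1$.

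## 5 Conclusion and Future Work

Under the Perron–Frobenius condition, with polynomially bounded data and inverse-polynomial accuracy, the infinite depth of a fixed IHGNN is worth logarithmic Boolean depth. Moving the contraction rate to $1-1/h$ multiplies this depth by at most $O(\log^2h)$. These are limits on the model. The exponents in our size bounds are large, and we do not propose the circuits as practical solvers.

Three questions remain open here. We do not know the best dependence on $h$. We do not know whether Corollary 4.5 holds under the spectral condition $\|\mathbf W\|\le1-1/S$. Finally, our proof of Corollary 4.4 does not cover directed graphs, where the degrees no longer supply the weights in (3).

## A Preliminaries

**Lemma A.1 (Margulis–Gabber–Galil expanders, Theorem 8.2 in Hoory et al., 2006).** For $k\ge1$, consider the 8-regular multigraph on $\mathbb Z_k^2$ that joins $(x,y)$ to

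$$(x\pm2y,\,y),\quad(x\pm(2y+1),\,y),\quad(x,\,y\pm2x),\quad(x,\,y\pm(2x+1)).$$

Its nontrivial adjacency eigenvalues are at most $5\sqrt2$ in absolute value.

Since $(5\sqrt2/8)^{12}<1/4$, the twelfth power of its walk matrix is within $1/4$ of the exact averaging matrix in spectral norm.

**Lemma A.2 (Circuit evaluation; Borodin, 1977; Cook and Hoover, 1985).** A circuit of size $S^{O(1)}$ and depth $D$, given together with its input, can be evaluated in space $O(D+\log S)$. If $D=O(\log^3S)$, it can be evaluated in $\mathsf{NC}^3$.

To see the second statement, unfold the $\lceil\log S\rceil$ levels below each gate into a formula, using logarithmic space. Then evaluate all these formulas in parallel $O(\log^2S)$ times, feeding each round into the next. Each round has depth $O(\log S)$.

## B Analysis of Normalized Aggregation

We first handle real circuits of bounded fan-in, and then reduce averaging programs to them.

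**Lemma B.1 (Lipschitz circuits).** Consider a real circuit of bounded fan-in, size $S^{O(1)}$ and depth $O(\log S)$, whose wiring is computable in logarithmic space. Suppose its inputs and gate functions are bounded by $S^{O(1)}$, and its gate functions are available and $O(1)$-Lipschitz. Then for each constant $c$ its outputs are computed within $S^{-c}$ by a Boolean circuit of size $S^{O(1)}$ and depth $O(\log S)$, constructible in space $O(\log S)$.

*Proof.* Let $K$ and $C\ge1$ be powers of two exceeding the bound on the values and the Lipschitz constant in the maximum norm. Let $\ell(v)$ be the length of the longest path that ends at $v$. Divide the value of $v$ by $K(8C)^{\ell(v)}$. All values now lie in $(-1,1)$ and every gate is $\frac18$-Lipschitz. The scaling factors are $S^{O(1)}$, so it suffices to compute $O(\log S)$ digits of each value.

*Digits.* For each value $v$ we compute digits $\delta_r(v)\in\{-1,0,1\}$ such that

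$$v^{(r)}:=\sum_{s=1}^r\delta_s(v)2^{-s}\quad\text{satisfies}\quad|v-v^{(r)}|\le2^{-r}.\tag{5}$$

This holds for $r=0$. For an input we use its binary digits multiplied by its sign.

For a gate, evaluate its function within $2^{-r}/4$ at the $(r-1)$-digit approximations of its predecessors. The result $\hat v$ satisfies

$$|\hat v-v|\le\tfrac18\,2^{-(r-1)}+\tfrac14\,2^{-r}=\tfrac12\,2^{-r}.$$

Put $\tau=2^r(v-v^{(r-1)})\in[-2,2]$ and $\hat\tau=2^r(\hat v-v^{(r-1)})$, so that $|\tau-\hat\tau|\le\frac12$. Let $\delta_r(v)$ be a digit nearest to $\hat\tau$. If $|\hat\tau|\le\frac32$, then $|\tau-\delta_r(v)|\le1$. If $\hat\tau>\frac32$, then $\delta_r(v)=1$ and $\tau\in[1,2]$, so the same bound holds. The remaining case is symmetric. This proves (5).

*Depth.* The digit $\delta_r(v)$ is a function of the digits in positions $1,\dots,r-1$ of $v$ and of its predecessors. Each position contributes at most $p=O(1)$ bits. Implement this function as a complete decision tree that tests position $r-1$ first, then position $r-2$, and so on. Each test is a multiplexer of depth three.

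A bit from position $s$ is then at distance at most $3p(r-s)$ from the output of the tree. By induction it has depth at most $3ps$. Hence $\delta_r(v)$ has depth at most $3pr$.

Each tree has size $2^{O(r)}=S^{O(1)}$, and its leaves are computable in logarithmic space because the gate functions are available. One further decision tree converts the signed digits of each output to binary. ∎

*Proof of Theorem 4.10.* **Step 1: replace weighted sums by uniform averages.** Let $L$ be a sufficiently large power of $S$. Give variable $i$ a block of $m_i$ copies, where $m_i$ is a power of four with $L\mu_i\le m_i\le8L\mu_i$. For each matrix $\mathbf F$ of the program, choose nonnegative integers $n_{ij}$ with

$$\frac{m_i|F_{ij}|}{8C}-2\le n_{ij}\le\frac{m_i|F_{ij}|}{8C}.$$

Replace $F_{ij}$ by $8C\operatorname{sign}(F_{ij})\,n_{ij}/m_i$. Each entry changes by at most $16C/m_i$, and each layer amplifies errors by a factor of at most $C^2$. Since $T=O(\log S)$, the outputs change by at most $S^{O(1)}/L$, which we make smaller than $S^{-c}/3$. From now on we work with this rounded program.

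By (3), $\sum_jn_{ij}\le m_i$ and $\sum_in_{ij}\le m_j$. We can therefore match $n_{ij}$ copies of $i$ with $n_{ij}$ copies of $j$, for all pairs $(i,j)$ at once, using each copy at most once. Prefix sums give such a matching in logarithmic space.

Put the coefficient $8C\operatorname{sign}(F_{ij})$ on each matched pair. Stack the matrices obtained in this way from $\mathbf F_t$ and $\mathbf F_t'$ into one matrix $\mathbf R_t$. It has at most one nonzero entry per row, and $\|\mathbf R_t\|\le C_1:=12C$.

Let $\mathbf U^t$ be the vector in which every copy of $i$ holds $u_i^t$. Let $\boldsymbol\Pi$ be the orthogonal projection that averages within each block, separately in the two halves of the stack. Then

$$\mathbf U^t=f(\boldsymbol\Pi\mathbf R_t\mathbf U^{t-1}),$$

where $f$ applies $f_i$ at each copy of $i$. The map $f$ is $C$-Lipschitz in the Euclidean norm.

**Step 2: track the averages on expanders.** Every block size is a perfect square. Lemma A.1 therefore gives a symmetric stochastic block-diagonal matrix $\mathbf G$ with $O(1)$ nonzero entries per row such that

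$$\mathbf G\boldsymbol\Pi=\boldsymbol\Pi\mathbf G=\boldsymbol\Pi,\qquad\|\mathbf G-\boldsymbol\Pi\|\le\tfrac14.$$

Set $\mathbf U^{0,r}=\mathbf U^0$ for all $r\ge0$. For $t\ge1$ define

$$
\begin{aligned}
\mathbf Y^{t,0}&=\mathbf R_t\mathbf U^{t-1,0},\\
\mathbf Y^{t,r}&=\mathbf G\big(\mathbf Y^{t,r-1}+\mathbf R_t(\mathbf U^{t-1,r}-\mathbf U^{t-1,r-1})\big)\qquad(r\ge1),\\
\mathbf U^{t,r}&=f(\mathbf Y^{t,r}).
\end{aligned}\tag{6}
$$

Induction on $r$ gives the exact identity $\boldsymbol\Pi\mathbf Y^{t,r}=\boldsymbol\Pi\mathbf R_t\mathbf U^{t-1,r}$. Put

$$e_{t,r}=\|\mathbf U^{t,r}-\mathbf U^t\|_2,\qquad g_{t,r}=\|(\mathbf I-\boldsymbol\Pi)\mathbf Y^{t,r}\|_2.$$

The identity, together with $(\mathbf I-\boldsymbol\Pi)\mathbf G=(\mathbf G-\boldsymbol\Pi)(\mathbf I-\boldsymbol\Pi)$, yields

$$e_{t,r}\le C(g_{t,r}+C_1e_{t-1,r}),\qquad g_{t,r}\le\tfrac14\big(g_{t,r-1}+C_1e_{t-1,r}+C_1e_{t-1,r-1}\big).$$

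Let $\alpha_0=S^{O(1)}$ bound all the norms $\|\mathbf U^{t,0}\|_2$. Then $g_{t,0}\le C_1\alpha_0$.

Suppose that $e_{t-1,r}\le\alpha2^{-r}$ for all $r$, where $\alpha\ge\alpha_0$. The second inequality gives $g_{t,r}\le2C_1\alpha2^{-r}$ by induction on $r$, because $\frac14(4+1+2)\le2$. The first then gives $e_{t,r}\le3CC_1\alpha2^{-r}$. Since $e_{0,r}=0$, we obtain

$$e_{T,r}\le(3CC_1)^T\alpha_0\,2^{-r}.$$

For some $r=O(\log S)$, every copy of every output is thus accurate within $S^{-c}/3$.

**Step 3: convert to a Boolean circuit.** The recursion (6) is a real circuit of bounded fan-in and depth $O(T+r)$, with $O(1)$-Lipschitz gates. Since $\mathbf G$ is stochastic, the entries of $\mathbf Y^{t,r}$ are at most $8CK(2r+1)$ in absolute value. We clip the linear gates at this bound, which changes nothing. Lemma B.1, applied with error at most $S^{-c}/3$, completes the proof. ∎

## C Convergence Analysis

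**Lemma C.1 (Maximum principle).** Let $\mathbf J$ be diagonal with $|J_{ii}|\le1$. If $\mathbf e=\mathbf J\mathbf A\mathbf e+\boldsymbol\zeta$ and $|\zeta_i|\le\delta(1-\kappa|J_{ii}|)$ for all $i$, then $\|\mathbf e\|_\infty\le\delta$.

*Proof.* At a coordinate where $|e_i|$ is largest, $|e_i|\le\kappa|J_{ii}||e_i|+\delta(1-\kappa|J_{ii}|)$. Rearranging gives the claim. ∎

**Lemma C.2 (Smoothing).** Let $\psi:\mathbb R\to\mathbb R$ be nonexpansive, let $\sigma>0$, and put $j=(\psi^\sigma)'(y)$. Then

1. $|\psi^\sigma(y+t)-\psi^\sigma(y)-jt|\le(1-|j|)\,t^2/\sigma$ whenever $|t|\le\sigma$;
2. $|\partial_\sigma\psi^\sigma(y)|\le\Lambda(1-\kappa|j|)$.

*Proof.* The derivative $\psi'$ exists almost everywhere and lies in $[-1,1]$. The function $\psi^\sigma(y)$ is continuously differentiable in $(y,\sigma)$, with partial derivatives $\mathbb E\,\psi'(y+\sigma\xi)$ and $\mathbb E[\xi\,\psi'(y+\sigma\xi)]$.

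Choose $\eta\in\{\pm1\}$ with $\eta j=|j|$. Put $g=1-\eta\psi'$, which takes values in $[0,2]$, and let $g^\sigma$ be its smoothing. Then $g^\sigma=1-\eta(\psi^\sigma)'$ and $g^\sigma(y)=1-|j|$.

Shifting the density of $\sigma\xi$ by $t$ changes it by a factor between $e^{-|t|/\sigma}$ and $e^{|t|/\sigma}$. Since $g\ge0$, for $|t|\le\sigma$ we get

$$|(\psi^\sigma)'(y+t)-j|=|g^\sigma(y+t)-g^\sigma(y)|\le(e^{|t|/\sigma}-1)(1-|j|)\le\frac{2|t|}\sigma(1-|j|).$$

Integrating proves part 1.

For part 2, use $\mathbb E\,\xi=0$ and split according to whether $|\xi|\le\ln h$:

$$|\partial_\sigma\psi^\sigma(y)|=\big|\mathbb E[\xi\,g(y+\sigma\xi)]\big|\le(1-|j|)\ln h+\frac{2(\ln h+1)}h.$$

Both $1-|j|$ and $1/h$ are at most $1-\kappa|j|$, so the claim follows. ∎

Let $\mathbf x^\sigma$ be the unique solution of $\mathbf x=\psi^\sigma(\mathbf A\mathbf x+\boldsymbol\beta)$, with $\mathbf x^0=\mathbf x^*$.

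**Lemma C.3 (The smoothed solution moves slowly).** For all $\sigma,\sigma'\ge0$, we have $\|\mathbf x^\sigma-\mathbf x^{\sigma'}\|_\infty\le\Lambda|\sigma-\sigma'|$.

*Proof.* For $\sigma>0$ the matrix $\mathbf I-\mathbf J\mathbf A$ is invertible. By the implicit function theorem, $\mathbf x^\sigma$ is differentiable in $\sigma$, and its derivative satisfies $\dot{\mathbf x}=\mathbf J\mathbf A\dot{\mathbf x}+\partial_\sigma\psi^\sigma$. Lemmas C.1 and C.2 give $\|\dot{\mathbf x}\|_\infty\le\Lambda$.

Also, $|\psi_i^\sigma-\psi_i|\le\sigma$ implies $\|\mathbf x^\sigma-\mathbf x^*\|_\infty\le h\sigma$. This gives continuity at zero. ∎

**Lemma C.4 (One Newton step).** Suppose that $\|\mathbf x-\mathbf x^\sigma\|_\infty\le\sigma/4$. Then

$$\|\mathcal N_\sigma(\mathbf x)-\mathbf x^\sigma\|_\infty\le\frac{11\sigma}{160}.$$

Moreover, every partial sum of the series in $\mathcal N_\sigma(\mathbf x)$ has maximum norm at most $\sigma$.

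*Proof.* Put $\mathbf e=\mathbf x^\sigma-\mathbf x$, $\mathbf Q=\mathbf J\mathbf A$ and $\mathbf r=\psi^\sigma(\mathbf y)-\mathbf x$. Expanding $\mathbf x^\sigma=\psi^\sigma(\mathbf y+\mathbf A\mathbf e)$ with Lemma C.2 gives

$$\mathbf e=\mathbf Q\mathbf e+\mathbf r+\boldsymbol\zeta,\qquad|\zeta_i|\le(1-|J_{ii}|)\,\sigma/16.$$

Let $\mathbf s=(\mathbf I-\mathbf Q)^{-1}\mathbf r$. Lemma C.1, applied to $\mathbf e-\mathbf s$, gives $\|\mathbf e-\mathbf s\|_\infty\le\sigma/16$. Hence $\|\mathbf s\|_\infty\le5\sigma/16$.

The partial sum with $t$ terms equals $\mathbf s-\mathbf Q^t\mathbf s$, so its norm is at most $5\sigma/8$. For $t=2^k\ge4h$ we have $\|\mathbf Q^t\mathbf s\|_\infty\le e^{-4}\cdot5\sigma/16\le\sigma/160$. Adding the errors $\sigma/16$ and $\sigma/160$ proves the lemma. ∎

*Proof of Theorem 4.11.* We show by induction that

$$\|\mathbf x_t-\mathbf x^{\sigma_t}\|_\infty\le\sigma_t/4.\tag{7}$$

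This holds for $t=0$ because $\|\mathbf x^{\sigma_0}\|_\infty\le R$. If it holds for $t$, then Lemmas C.3 and C.4 give

$$\|\mathcal N_{\sigma_t}(\mathbf x_t)-\mathbf x^{\sigma_{t+1}}\|_\infty\le\frac{11\sigma_t}{160}+\frac{\sigma_t}{16}\le\frac{\sigma_{t+1}}6.$$

The last step uses $\Lambda\ge4$, which implies $\sigma_{t+1}\ge\frac{63}{64}\sigma_t$. Adding the permitted error $\sigma_{t+1}/12$ proves (7) for $t+1$. The theorem follows from (7) and Lemma C.3. ∎

## D Depth and Space Analysis

### D.1 Normalization

Index coordinates by pairs $i=(v,c)$ of a node and a channel. Define

$$q_i=\sqrt{D_{vv}}\,b_c,\qquad x_i=\frac{Z_{vc}}{q_i},\qquad\beta_i=\frac{\widetilde X_{vc}}{q_i},\qquad\psi_i(y)=\frac{\phi(q_iy)}{q_i},$$

$$A_{(v,c),(u,c')}=P_{vu}\,W_{c'c}\,\frac{b_{c'}}{b_c}.$$

Then (1) becomes $\mathbf x=\psi(\mathbf A\mathbf x+\boldsymbol\beta)$, and each $\psi_i$ is nonexpansive. Let $\boldsymbol\pi$ be the probability vector proportional to $D_{vv}a_cb_c$. Condition (2) and the two properties of $\mathbf P$ from Section 3.2 give

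$$|\mathbf A|\mathbf 1\le\kappa\mathbf 1,\qquad\boldsymbol\pi^\top|\mathbf A|\le\kappa\boldsymbol\pi^\top.\tag{8}$$

All $q_i^{\pm1}$ and $\pi_i^{-1}$ are at most $S^{O(1)}$.

By (8) the system has a unique solution, and $\|\mathbf x^*\|_\infty\le h\|\psi(\boldsymbol\beta)\|_\infty$. Choose a power of two $R=S^{O(1)}$ that bounds this quantity for all permitted features. Clipping each $\psi_i$ to $[-R,R]$ preserves the solution and puts the system in the form (4).

The numbers $A_{ij}$, $q_i$ and $\pi_i$ are available, and so are the functions $\psi_i$. For an $O(\log S)$-bit rational $\sigma>0$, the functions

$$\psi_i^\sigma(y)=\mathbb E\,\psi_i(y+\sigma\xi),\qquad(\psi_i^\sigma)'(y)=\sigma^{-1}\,\mathbb E[\operatorname{sign}(\xi)\,\psi_i(y+\sigma\xi)]$$

are available as well, by Riemann sums with polynomially many terms.

### D.2 A Newton Step as an Averaging Program

We sum the Newton series by repeated squaring. The matrix $\mathbf J\mathbf A$ depends on the features, so we measure its powers against fixed majorants. Let

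$$\overline{\mathbf N}_\ell=|\mathbf A|^{2^\ell}+\mathbf 1\boldsymbol\pi^\top,\qquad0\le\ell\le k.$$

Every entry lies between $S^{-O(1)}$ and $2$. Expanding the square and using (8) gives $\overline{\mathbf N}_\ell^{\,2}\le3\overline{\mathbf N}_{\ell+1}$.

Choose matrices $\mathbf N_\ell$ whose entries are powers of two, with $\overline{\mathbf N}_\ell\le\mathbf N_\ell\le4\overline{\mathbf N}_\ell$. Then

$$\big|(\mathbf J\mathbf A)^{2^\ell}\big|\le\mathbf N_\ell,\qquad\mathbf N_\ell\mathbf 1\le8\cdot\mathbf 1,\qquad\boldsymbol\pi^\top\mathbf N_\ell\le8\boldsymbol\pi^\top,\qquad\mathbf N_\ell^2\le48\mathbf N_{\ell+1}.\tag{9}$$

These matrices can be found by $k=O(\log h)$ squarings with $O(\log S)$-bit rounding, since rounding errors grow by a factor $2^{O(k)}$. This takes space $O(\log S\cdot\log h)$, and it can also be done in $\mathsf{NC}^2$. From here on we treat the matrices $\mathbf N_\ell$ as part of the instance.

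**Lemma D.1.** Let $\sigma,\sigma'$ be positive $O(\log S)$-bit rationals with $\sigma/2\le\sigma'\le\sigma$. There is a small averaging program with $O(\log h)$ layers that maps $(\mathbf x/\sigma,\boldsymbol\beta/\sigma)$ to $(\mathcal N_\sigma(\mathbf x)/\sigma',\boldsymbol\beta/\sigma')$ whenever $\|\mathbf x-\mathbf x^\sigma\|_\infty\le\sigma/4$. Its input and output variables with index $i$ have weight $\pi_i$.

*Proof.* Take $\mathbf Q$ and $\mathbf r$ as in Lemma C.4. Write $N^\ell_{ij}$ for the entries of $\mathbf N_\ell$, and put

$$\theta^\ell_{ij}=\frac{(\mathbf Q^{2^\ell})_{ij}}{N^\ell_{ij}},\qquad\mathbf s^\ell=\frac1\sigma\sum_{t<2^\ell}\mathbf Q^t\mathbf r.$$

By (9) and Lemma C.4, all these quantities lie in $[-1,1]$. We compute them as follows, copying variables forward while they are needed.

| Variable | Weight | Computed as |
|---|---|---|
| $J_{ii}$ and $s_i^0$ | $\pi_i$ | functions of $y_i/\sigma$ and $x_i/\sigma$ |
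| $\theta^0_{ij}$ | $\pi_iN^0_{ij}$ | $(A_{ij}/N^0_{ij})\,J_{ii}$ |
| $\tau^\ell_{ipj}$ | $\pi_iN^\ell_{ip}N^\ell_{pj}$ | $\theta^\ell_{ip}\theta^\ell_{pj}$ |
| $\rho^\ell_{ij}$ | $\pi_iN^\ell_{ij}$ | $\theta^\ell_{ij}s^\ell_j$ |
| $\theta^{\ell+1}_{ij}$ | $\pi_iN^{\ell+1}_{ij}$ | $\sum_p(N^\ell_{ip}N^\ell_{pj}/N^{\ell+1}_{ij})\,\tau^\ell_{ipj}$ |
| $s^{\ell+1}_i$ | $\pi_i$ | $s_i^\ell+\sum_jN^\ell_{ij}\,\rho^\ell_{ij}$ |

The outputs are $(\sigma/\sigma')(\mathbf x/\sigma+\mathbf s^k)$ and $(\sigma/\sigma')(\boldsymbol\beta/\sigma)$. There are $O(k)$ layers.

*Lipschitz bounds.* The function $t\mapsto\psi_i^\sigma(\sigma t)/\sigma$ is nonexpansive. So is $t\mapsto(\psi_i^\sigma)'(\sigma t)$, because $|\psi_i'|\le1$ and the density of $\xi$ has total variation one. In each product we first clip both factors to $[-1,1]$, which makes the product 2-Lipschitz. We clip all other variables at a sufficiently large bound $S^{O(1)}$. No clipping is active on the stated inputs.

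*Condition (3).* The row sums are $O(1)$ by (8) and (9). For the first row of the table, the column condition is (8). In the two sums, the weight of the new variable times the coefficient equals the weight of the variable being read. For $\theta^0$ and for the products, (9) gives

$$\sum_j\pi_iN^0_{ij}\le8\pi_i,\qquad\sum_i\pi_iN^\ell_{ij}\le8\pi_j,$$

$$\sum_j\pi_iN^\ell_{ip}N^\ell_{pj}\le8\pi_iN^\ell_{ip},\qquad\sum_i\pi_iN^\ell_{ip}N^\ell_{pj}\le8\pi_pN^\ell_{pj}.$$

Every remaining read is between two variables of equal weight. Each variable is read by $O(1)$ families, so (3) holds with an absolute constant. ∎

### D.3 Proofs of the Main Results

*Proof of Theorem 4.3.* Choose a power of two $\gamma$ between $1/(64\Lambda)$ and $1/(16\Lambda)$. Let the scales $\sigma_t$ run in decreasing order through the numbers

$$4R\cdot2^{-j}(1-l\gamma/2),\qquad j\ge0,\quad0\le l<1/\gamma,$$

where $j$ and $l$ are integers. Stop once $(\Lambda+1)\sigma_t\max_iq_i\le1/(2S)$. These scales have $O(\log S)$ bits and satisfy the hypothesis of Theorem 4.11. There are $O(\log h\cdot\log S)$ of them.

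By Lemma D.1, each Newton step takes $O(\log h)$ layers. Since $h\le S$, we can divide the steps into $O(\log^2h)$ consecutive groups, each with $O(\log S)$ layers in total.

Each group receives the current value of $\mathbf x/\sigma$ and reads $\widetilde{\mathbf X}$ afresh. Converting $\widetilde{\mathbf X}$ to $\boldsymbol\beta/\sigma$ multiplies each entry by an available factor of size $S^{O(1)}$, which takes $O(\log S)$ further layers. Each group is therefore a small averaging program with $O(\log S)$ layers.

Theorem 4.10 turns each group into a Boolean circuit of depth $O(\log S)$ with output error at most $1/12$. Connect these circuits in series. The outputs are measured in units of the current scale, so this is the error that Theorem 4.11 permits. By induction, (7) holds before every step, and Lemma D.1 applies at every step.

A last program multiplies coordinate $i$ by $q_i\sigma_t$, and we compute it within $1/(2S)$. By Theorem 4.11 and the stopping rule, the result is within $1/S$ of $\mathbf Z^*$.

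The total depth is $O(\log S\cdot\log^2h)$ and the size is $S^{O(1)}$. Given the matrices $\mathbf N_\ell$, the construction runs in logarithmic space. The bounds for computing those matrices in Section D.2 complete the proof. ∎

*Proof of Corollary 4.4.* If $\lambda_{\max}(|\mathbf W|)<1$, fix a certificate (2) once and for all. Then $h=O(1)$, so Theorem 4.3 constructs a circuit of logarithmic depth in logarithmic space. Lemma A.2 evaluates it in logarithmic space, and logarithmic space is closed under composition.

If $\|\mathbf W\|<1$, the right side of (1) is a contraction in the Frobenius norm, because $\|\mathbf M\|\le1$. So $O(\log S)$ iterations from zero reach accuracy $1/(2S)$, and all iterates are polynomially bounded. Use the coordinates of Section D.1 with $\mathbf a=\mathbf b=\mathbf 1$. Then $\mathbf A$ satisfies (3) with weights $D_{vv}$ and a constant that depends only on $\mathbf W$. The iterations form a small averaging program, and Theorem 4.10 and Lemma A.2 apply. ∎

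*Proof of Corollary 4.5.* Take $h=2S$ and $\mathbf a=\mathbf 1$. The vector

$$\mathbf b^\circ=\sum_{t\ge0}\big(|\mathbf W|^\top/\kappa\big)^t\mathbf 1$$

has entries in $[1,2Sd]$ and satisfies $|\mathbf W|^\top\mathbf b^\circ=\kappa(\mathbf b^\circ-\mathbf 1)$. Hence every $\mathbf b$ within $1/(4d)$ of $\mathbf b^\circ$ in each entry satisfies (2).

Polynomially many terms of the series suffice for this accuracy. Such a vector with $O(\log S)$-bit entries can therefore be computed in $\mathsf{NC}^2$ by matrix powering. Replace $S$ by a fixed power of $S$, construct the circuit of Theorem 4.3 in $\mathsf{NC}^2$, and evaluate it by Lemma A.2. ∎

## E Expressivity Analysis

*Proof of Theorem 4.12.* Make each wire a two-element hyperedge of weight one, merging parallel wires by adding their weights. Add weighted singleton hyperedges so that every node has degree four. For $u\ne v$, the entry $M_{uv}$ is then one eighth of the number of wires between $u$ and $v$.

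For an input node $v$, let $\widetilde X_{v,0}$ be its bit. For a gate $v$ in layer $t$, let $\widetilde X_{v,\,t\bmod3}=16^{-t}$. All other features are zero.

Let $\mathbf Z$ have the entries claimed in the theorem and zeros elsewhere. We check (1) at a node $v$ in layer $t$.

- In a channel other than $t\bmod3$, the argument of the ReLU is nonpositive, because $\mathbf Z\ge0$ and $\mathbf W_0\le0$. The output is zero.
- Channel $t\bmod3$ reads channel $(t-1)\bmod3$. Among $v$ and its neighbors, only the predecessors of $v$ can be nonzero in that channel. So an input node keeps its bit, and a gate with predecessors $u,u'$ receives

$$\operatorname{ReLU}\big(16^{-t}(1-\operatorname{val}(u)-\operatorname{val}(u'))\big)=16^{-t}\operatorname{val}(v).$$

Thus $\mathbf Z$ solves (1). The solution is unique because $\lambda_{\max}(|\mathbf W_0|)=1/2$. ∎

*Proof of Corollary 4.13.* Suppose that a fixed IHGNN uniformly computes a family. Each binary digit of a feature is a constant or a literal. Theorem 4.3, with $h=O(1)$ and error below the margin, gives a logspace-uniform circuit of logarithmic depth. A comparison with the threshold then yields the answer.

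Conversely, unfold a logspace-uniform $\mathsf{NC}^1$ circuit into a formula and push the negations to the inputs. AND, OR and the identity each have a two-layer NOR implementation of fan-out at most two, using $\neg u=\operatorname{NOR}(u,u)$. This gives a layered NOR circuit of logarithmic depth $D$, constructible in logarithmic space. Theorem 4.12 simulates it with threshold and margin $16^{-D}/2$, which is inverse polynomial.

Finally, evaluating layered monotone circuits of fan-in and fan-out two is $\mathsf P$-complete (Greenlaw et al., 1995). The same gadgets turn such a circuit into a layered NOR circuit of some depth $D$. By Theorem 4.12, its value is determined by one entry of $\mathbf Z^*$ computed within $16^{-D}/3$. This needs $O(D)$ bits, which proves $\mathsf P$-hardness. ∎
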